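# Partial-Scan Odometry and Linear-Travel Source Seeking for a Drifting Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that partial scans of an unknown scalar field can cancel the odometry drift of a unicycle with one offset sensor. The robot turns in place through known angles and does not slip sideways, but every move has unknown bounded errors in speed and curvature. The field is static with three bounded derivatives, and the sensor offset is sufficiently small. While the gradient exceeds a prescribed tolerance, we recover the pose relative to the start with arbitrary accuracy. On a trip of fixed length with $n$ moves and $N$ readings in Gaussian noise, the minimax position error is $\Theta(1/n+N^{-1/3})$ when the motion errors may depend on past readings. If the source is the only stationary point, the robot reaches an approximately stationary point, with high probability, after traveling at most a universal constant times its initial distance $D$ from the source. If the final field value must also be no higher than the initial one, every strategy with a bounded number of readings needs travel of order $D^2/\log^2D$ on some fields.

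## I. Introduction

Source seeking is the task of driving a robot to the extremum of a signal that it can sample only locally. It is most useful under water, underground and indoors, where position fixes are unavailable and dead reckoning drifts. A basic question is how much the robot loses by not knowing where it is.

The established methods avoid estimating position. Extremum seeking [2], [3] and sliding-mode steering [4] react to recent readings. Wang and Sitaldin [1] rotate an offset sensor until a confidence set certifies a descent direction, and they need no absolute heading. A descent method, however, must follow every bend of a valley, so its path can be arbitrarily longer than the distance to the source. Planar subdivision methods [5]–[7] cut across valleys, but they query the field at known coordinates.

The closest work on recovering motion from a field is magnetic-field odometry, which compares temporal changes with spatial derivatives measured by a sensor array [8], [9]. Recent Cramér–Rao analyses treat velocity estimation with an array in an unknown field [10] and localization in a known scalar map [11]. Two optical mice can likewise replace wheel encoders [12]. We borrow both the comparison of derivatives and the use of two points as encoders. We know of no earlier minimax rate for odometry with one scalar sensor, an unknown deterministic field and adversarial motion errors.

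In this paper, we keep the sensing model of [1] and drop its assumption that translations are executed correctly. We assume bounded derivatives, known turns in place, no side slip and the offset condition (2) below. There are three main contributions.

1. We construct a pose estimator that is arbitrarily accurate until the robot meets an $\varepsilon$-stationary point (Theorem 1). On a fixed trip with Gaussian noise, its error rate $1/n+N^{-1/3}$ is optimal against motion errors that may depend on past readings (Theorem 2).
2. If the source is the only stationary point, we reach an $\varepsilon$-stationary point with travel at most $600D$, with high probability (Theorem 3). This bounds the path of the robot's center. The numbers of moves and readings are polynomial and can exceed those in [1].
3. If the robot must stop in its initial sublevel set and has a bounded number of readings, nearly quadratic travel can be unavoidable (Theorem 4).

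## II. Source Seeking with Odometry Drift

### A. Scan-and-Move Setup

Let $p=(x,y)$ and $\theta$ be the position and heading, with initial values $p_0=0$ and $\theta_0=0$. Write $\varphi(\theta)=(\cos\theta,\sin\theta)^\top$ and $\varphi^\perp(\theta)=\varphi(\theta+\pi/2)$. While stopped, the robot may turn in place and take readings. A reading at relative bearing $\alpha$ is
$$F\big(p+\rho\varphi(\theta+\alpha)\big)+w,$$
where $\rho>0$ is the sensor offset and $w$ is noise.

A *move* is a command to drive straight for a chosen distance. With $t$ denoting commanded distance, the actual motion is
$$\frac{dp}{dt}=v\,\varphi(\theta),\qquad \frac{d\theta}{dt}=\omega,\qquad \tfrac12\le v\le2,\qquad |\omega|\le\kappa v. \tag{1}$$
The robot observes neither $v$ nor $\omega$. Its *travel* is the length of the path of $p$.

**Assumption 1.** (a) $F\in C^3(\mathbb R^2)$, and known constants $G,L,M_3>0$ bound the norms of its first three derivatives. (b) $F$ has a global minimizer $p^\star$, which is its only stationary point, and $\{F\le F(p_0)\}$ is compact.

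**Assumption 2.** Turns in place are through known relative angles. The disturbances $v,\omega$ are measurable functions satisfying (1). They may be random and may depend on earlier commands and readings. Given everything that precedes a reading, its noise is centered and sub-Gaussian with known variance proxy $\sigma^2>0$.

A point is *$\varepsilon$-stationary* if $\|\nabla F\|\le\varepsilon$ there. We take $0<\varepsilon<G$ and require
$$M_3\rho^2\le\varepsilon/100,\qquad \kappa\rho\le1. \tag{2}$$
Up to its constant, the first inequality is also needed in [1]. The second says that the radius of an unintended turn is at least $\rho$. Define
$$r:=\Big(\frac1\rho+\frac{8L}{\varepsilon}\Big)^{-1},\qquad B:=G+3\rho L+\rho^2M_3 .$$
The letters $c,C$ denote positive universal constants, except in Section III-D.

*Problem Statement:* Estimate the pose from the readings. Then use the estimate to stop at an $\varepsilon$-stationary point, with probability at least $1-\delta$, after travel comparable to the unknown distance $D=\|p_0-p^\star\|$.

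### B. Limits of Motion Estimation

We first check that the offset and the absence of side slip are both needed.

**Lemma 1 (Unobservable motion).** Under either of the following changes to the model, the worst-case position error stays bounded away from zero, however many readings are taken: (i) $\rho=0$ and the commanded displacement is a fixed nonzero vector; (ii) $dp/dt$ may contain an extra term of norm $\eta>0$ in any direction, and the commanded distance is a fixed $\Lambda>0$.

*Proof.* In (i), take $\omega=0$. The field $F$ with $v=1$ and the field $F(\cdot/2)$ with $v=2$ give identical readings, at positions $p$ and $2p$. In (ii), take $F(p)=Gx$ and extra terms $\pm(0,\eta)^\top$. The readings are identical, and the two runs end $2\eta\Lambda$ apart. ∎

### C. Side Points as Wheel Encoders

Parametrize a sequence of moves without intervening turns by arclength $s$, and measure $\theta$ from its starting value. Define
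$$q_\pm=p\pm\rho\varphi^\perp(\theta),\qquad \lambda_\pm=s\mp\rho\theta,\qquad \mu_\pm=\nabla F(q_\pm)^\top\varphi(\theta).$$
By (1), $dq_\pm=\varphi(\theta)\,d\lambda_\pm$, and (2) gives $0\le d\lambda_\pm/ds\le2$. Hence
$$\boxed{dF(q_\pm)=\mu_\pm\,d\lambda_\pm,\qquad s=\frac{\lambda_++\lambda_-}{2},\qquad \theta=\frac{\lambda_--\lambda_+}{2\rho}.} \tag{3}$$

At a stop, let $f(\alpha)=F(p+\rho\varphi(\theta+\alpha))$ be the scan profile and $S(\alpha)=f'(\alpha)/\rho$ its tangential slope. Then
$$F(q_\pm)=f(\pm\pi/2),\qquad \mu_\pm=\mp S(\pm\pi/2).$$
Thus two short arcs determine the field quantities in (3). A scan cannot determine the gradient at its center more accurately than $M_3\rho^2/6$ in the worst case [1, Lemma 1]. Identity (3) avoids this limit because the side points move tangentially to the scan circle.

## III. Pose Estimation from Partial Scans

This section uses only Assumptions 1(a) and 2 and condition (2).

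### A. Choosing an Observable Direction

Let $\hat f(\alpha)$ be the mean of $m$ new readings at bearing $\alpha$, and set
$$\hat S(\alpha)=\frac{\hat f(\alpha+\beta)-\hat f(\alpha-\beta)}{2\rho\beta}. \tag{4}$$
Since $|f'''|\le\rho B$, the bias is at most $B\beta^2/6$. The noise is centered and sub-Gaussian with variance proxy $\sigma^2/(2m\rho^2\beta^2)$.

To use (3), both slopes $\mu_\pm$ must stay away from zero. We arrange this by allowing five driving directions.

**Scan test:** Measure bearings from a requested direction. Estimate $S$ at $\alpha_i=\pi/2+i\pi/5$, $i=0,\dots,9$, and form
$$\hat g=\frac15\sum_{i=0}^9\hat S(\alpha_i)\varphi^\perp(\alpha_i).$$
If $\|\hat g\|\le3\varepsilon/4$, terminate. Otherwise, turn to the heading $j\pi/5$, $|j|\le2$, that maximizes $\min_\pm|\hat S(j\pi/5\pm\pi/2)|$. ▲

Call the test *accurate* if all ten slope errors are at most $\varepsilon/200$. Taking $\beta^2=\varepsilon/(100B)$ and $m=\lceil C\sigma^2B\rho^{-2}\varepsilon^{-3}\log(20/\delta')\rceil$ makes it accurate with probability at least $1-\delta'$.

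**Lemma 2 (Observable direction).** Suppose the test at $p$ is accurate, and let $\gamma=\|\nabla F(p)\|$. Then $\|\hat g-\nabla F(p)\|\le\varepsilon/50$ in the frame of the test. If the test terminates, then $\gamma\le\varepsilon$. Otherwise, at the selected heading,
$$\gamma\ge\varepsilon/2,\qquad |\mu_\pm|\ge\gamma/16. \tag{5}$$

*Proof.* Taylor expansion gives $|S-u_1-u_2|\le M_3\rho^2/2\le\varepsilon/200$, where
$$u_1(\alpha)=\nabla F(p)^\top\varphi^\perp(\alpha),\qquad u_2(\alpha)=\rho\,\varphi^\perp(\alpha)^\top\nabla^2F(p)\varphi(\alpha).$$
Here $u_1$ is a first harmonic of amplitude $\gamma$, and $u_2$ is a pure second harmonic of some amplitude $a\ge0$. Applied to $u_1+u_2$, the formula for $\hat g$ returns $\nabla F(p)$ exactly. Since $|\hat S-u_1-u_2|\le\varepsilon/100$, the bounds on $\hat g$ and $\gamma$ follow.

The function $P=u_1^2-u_2^2$ is a trigonometric polynomial of degree at most two in $2\alpha$. The average of $P^2$ over the five bearings $\pi/2+j\pi/5$ therefore equals its mean over the circle, which is
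$$\frac{(\gamma^2-a^2)^2}{4}+\frac{\gamma^4+a^4}{8}\ge\frac{(\gamma+a)^4}{64}.$$
At one of these bearings,
$$\big||u_1|-|u_2|\big|\ge\frac{|P|}{\gamma+a}\ge\frac\gamma8 .$$
At the opposite bearing, $u_1$ changes sign and $u_2$ does not. Both estimated slopes for this candidate thus have magnitude at least $\gamma/8-\varepsilon/100$. Both true slopes for the selected candidate then have magnitude at least $\gamma/8-3\varepsilon/200\ge\gamma/16$. ∎

### B. Motion Estimation along a Leg

Fix $b\le r/64$. A *leg* follows a scan test and consists of $J$ moves of commanded length $h=b/J$.

**Leg strategy:** Use
$$\beta^2=\frac{\varepsilon h}{Br},\qquad m=\Big\lceil\frac{\sigma^2B}{\varepsilon^3h^2}\Big\rceil. \tag{6}$$
At each stop $k=0,\dots,J$, first measure $\hat f_{\pm,k}=\hat f(\pm\pi/2)$. Then measure $\hat\mu_{\pm,k}=\mp\hat S(\pm\pi/2)$ with new readings, and turn back to bearing zero. Compute
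$$\boxed{\hat\lambda_{\pm,j}=\sum_{k=1}^j\frac{\hat f_{\pm,k}-\hat f_{\pm,k-1}}{\hat\mu_{\pm,k}},} \tag{7}$$
omitting any term with $|\hat\mu_{\pm,k}|<\varepsilon/128$. Obtain $\hat s_j$ and $\hat\theta_j$ from (3). Estimate the displacement $d$ of the leg, in its starting frame, by
$$\hat d=\sum_{k=1}^J\varphi(\hat\theta_k)(\hat s_k-\hat s_{k-1}).\qquad\blacktriangle$$

The noise in one term of (7) can be as large as the term itself. The sum is accurate because the errors in the values nearly telescope, while those in the slopes form a martingale.

**Proposition 1 (Error of one leg).** If (5) holds at the start of a leg, then, conditionally on the past,
$$Z:=\|\hat d-d\|+\rho|\hat\theta_J-\theta_J|\qquad\text{satisfies}\qquad \mathbb EZ\le Ch .$$

*Proof.* Fix a side and omit its sign. Write $\Delta$ for the increment from stop $k-1$ to stop $k$, and $\|\cdot\|_{L^q}$ for conditional moments.

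The leg has length at most $2b\le r/32\le\rho$, so $\|\nabla F\|\le\gamma+2\rho L$ at the side point. Consequently,
$$\Big|\frac{d\mu}{ds}\Big|\le2L+\kappa(\gamma+2\rho L)\le4L+\frac\gamma\rho\le\frac\gamma r .$$
Thus $|\mu|\ge\gamma/32\ge\varepsilon/64$ throughout the leg. Together with (3), this gives
$$\Big|\frac{\Delta f_k}{\mu_k}-\Delta\lambda_k\Big|\le\frac{Ch^2}{r},\qquad \Big|\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big|\le\frac{Ch}{\varepsilon r}. \tag{8}$$

Let $e_k=\hat f_k-f_k$ and $\zeta_k=(\hat\mu_k-\mu_k)/\varepsilon$. By (6), $\|e_k\|_{L^4}\le C\varepsilon h$. Also, $\zeta_k$ is a bias of size at most $h/r$ plus a noise $\xi_k$ with $\|\xi_k\|_{L^8}\le C\sqrt{h/r}$.

Put $U_k=\Delta\hat f_k/\mu_k$, so that $\|U_k\|_{L^4}\le Ch$, and put $\eta_k=\varepsilon\zeta_k/\mu_k$. We claim that
$$|\Delta\hat\lambda_k-U_k+U_k\eta_k|\le C|U_k|\zeta_k^2. \tag{9}$$
If $|\eta_k|\le1/2$, the term is retained and equals $U_k/(1+\eta_k)$, so (9) follows from $|\eta_k|\le64|\zeta_k|$. Otherwise, $|\mu_k|<2\varepsilon|\zeta_k|$ and $|\zeta_k|>1/128$. Then $|\Delta\hat\lambda_k|\le256|U_k\zeta_k|$, which again gives (9).

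We sum the three contributions over $k\le j$, using $Jh\le r$.

First, summation by parts gives
$$\sum_{k=1}^j\frac{\Delta e_k}{\mu_k}=\frac{e_j}{\mu_j}-\frac{e_0}{\mu_1}+\sum_{k=1}^{j-1}e_k\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big).$$
Hence (8) yields $\|\sum_kU_k-\lambda_j\|_{L^2}\le Ch$.

Second, the bias part of $\sum_kU_k\eta_k$ has $L^2$ norm at most $CJh^2/r\le Ch$. The coefficient $\varepsilon U_k/\mu_k$ is fixed before the readings that produce $\xi_k$. The noise part is therefore a martingale, with $L^2$ norm at most $C\sqrt J\,h\sqrt{h/r}\le Ch$.

Third, by Hölder's inequality, the right sides of (9) contribute at most $CJh^2/r\le Ch$. We conclude that
$$\|\hat\lambda_j-\lambda_j\|_{L^2}\le Ch\qquad(0\le j\le J).$$
It follows that $\hat s_j-s_j$, $\rho(\hat\theta_j-\theta_j)$ and $\Delta\hat s_j$ all have $L^2$ norm at most $Ch$.

Finally,
$$\hat d-d=\sum_k\big(\varphi(\hat\theta_k)-\varphi(\theta_k)\big)\Delta\hat s_k+\sum_k\varphi(\theta_k)\Delta(\hat s-s)_k+\Big(\sum_k\varphi(\theta_k)\Delta s_k-d\Big).$$
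The first sum has expected norm at most $CJh^2/\rho$, by Cauchy–Schwarz. The second has expected norm at most $Ch(1+\kappa Jh)$, by summation by parts. The last term has norm at most $4\kappa Jh^2$. Each bound is at most $Ch$. ∎

### C. Pose Confidence Sets

The robot composes the leg estimates with its known turns. From now on, $(p_i,\theta_i)$ and $(\hat p_i,\hat\theta_i)$ denote the true and estimated poses after leg $i$. Let $Z_i$ be the error of that leg, set to zero if the leg is not executed or (5) fails. Define the computable quantity $W_i=\max_{j\le i}\|\hat p_i-\hat p_j\|$.

**Theorem 1 (Anytime pose confidence set).** Suppose Assumptions 1(a) and 2 and condition (2) hold. Fix move lengths $h_1,h_2,\dots$ for a finite or infinite sequence of legs, with $H=\sum_ih_i<\infty$. Give the $i$th scan test failure probability $\delta/(2i(i+1))$. The requested directions may be chosen adaptively.

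With probability at least $1-\delta$, every test is accurate, $\sum_iZ_i\le CH/\delta$, and after every executed leg
$$\boxed{\rho|\hat\theta_i-\theta_i|\le\frac{CH}{\delta},\qquad \|\hat p_i-p_i\|\le\Big(1+\frac{W_i}{\rho}\Big)\frac{CH}{\delta}.} \tag{10}$$
On this event, a test terminates only at an $\varepsilon$-stationary point.

*Proof.* All tests are accurate with probability at least $1-\delta/2$, and then Lemma 2 gives (5) for every leg. Proposition 1 gives $\mathbb E\sum_iZ_i\le CH$. Markov's inequality bounds this sum as stated, with failure probability $\delta/2$.

Let $\vartheta_j=\hat\theta_j-\theta_j$, so $\rho|\vartheta_j-\vartheta_{j-1}|\le Z_j$. This proves the heading bound. Let $R_j$ be the rotation through $-\vartheta_j$. The true increment $p_j-p_{j-1}$ differs from $R_{j-1}(\hat p_j-\hat p_{j-1})$ by at most $Z_j$. Since $R_0=I$,
$$\sum_{j=1}^i(R_{j-1}-I)(\hat p_j-\hat p_{j-1})=\sum_{j=1}^{i-1}(R_j-R_{j-1})(\hat p_i-\hat p_j).$$
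Therefore
$$\|\hat p_i-p_i\|\le(1+W_i/\rho)\sum_{j\le i}Z_j, \tag{11}$$
which proves (10). ∎

Each leg covers at least $b/2$, while $H$ can be arbitrarily small. The error can therefore be kept below any tolerance over an infinitely long run whose estimated path stays in a fixed bounded region.

**Move strategy:** To *visit* a point $z$, execute legs with requested direction $z-\hat p$, in the estimated frame, until $\|z-\hat p\|\le100b$. ▲

**Lemma 3 (Steering).** If the tests are accurate and every $Z_i\le b/200$, each leg of a visit decreases $\|z-\hat p\|$ by at least one quarter of its travel.

*Proof.* Let the leg have length $s\in[b/2,2b]$, and let $R>100b$ be the initial estimated distance. We have
$$\|\hat d-s\varphi(0)\|\le\kappa s^2/2+b/200\le s/64+s/100.$$
The selected heading is within $2\pi/5$ of the requested one. The new estimated distance is thus at most
$$R-s\cos\frac{2\pi}5+\frac{s^2}{2R}+\frac s{64}+\frac s{100}\le R-\frac s4.\qquad∎$$

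### D. The Optimal Rate

Consider the following trip. The robot must drive to the disk $\mathcal G$ of radius $\Lambda/4$ centered at $(\Lambda,0)$ and report its position. It may use any randomized adaptive strategy with at most $n$ moves, at most $N$ readings and commanded distance at most $10\Lambda$. The noise is independent $\mathcal N(0,\sigma^2)$. Define
$$\mathcal R(n,N)=\inf_{\text{strategies}}\ \sup_{F,\,v,\,\omega}\ \mathbb E\big[\|\hat p-p\|+\operatorname{dist}(p,\mathcal G)\big],$$
where $p$ is the final position. The supremum is over disturbances satisfying Assumption 2 and fields satisfying Assumption 1(a) with $\|\nabla F\|>\varepsilon$ on the disk $\|p\|\le20\Lambda$.

**Theorem 2 (Minimax drift).** Suppose (2) holds and $\kappa>0$. There are constants $c,C>0$, depending only on $\Lambda,\rho,\kappa,\sigma,\varepsilon,G,L,M_3$, such that for all $n,N\ge1$,
$$\boxed{c\big(n^{-1}+N^{-1/3}\big)\le\mathcal R(n,N)\le C\big(n^{-1}+N^{-1/3}\big).}$$
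The lower bound holds even if the robot knows that $F(p)=Gx$.

For the lower bound, we make the errors in $x$ and $\theta$ circulate around a small loop. As in parallel parking, this displaces the robot in the unobserved coordinate $y$. The circulation preserves the conditional law of the errors, so its direction is invisible. The general fact that different state dynamics can have the same output law is familiar from stochastic realization theory [13].

*Proof.* Choose units with $\Lambda=1$.

*Upper bound.* Take $b=\min\{r/64,1/500\}$ and $J$ moves per leg. Visit $(1,0)$, using at most $8/b$ legs, and give each test failure probability $1/J$. Project the final estimate onto the disk of radius $20$, so the loss is bounded.

With probability at least $1-C/J$, the tests are accurate and $\sum Z_i\le b/200$. On this event no test terminates, and Lemma 3 shows that the visit is completed with $W_i\le2$ and $\hat p\in\mathcal G$. By (11), the loss is then at most $C\sum Z_i$. The risk is therefore at most $C/J$, using $CJ$ moves and $CJ^3$ readings. Take the largest affordable $J$. If none is affordable, staying still gives the bound.

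*Lower bound, Step 1: a hidden phase.* Fix a strategy and take $F(p)=Gx$. Let $(z(t),\theta^\circ(t))$ be the pose obtained by executing its commands without error. Call a time *steep* if $|\cos\theta^\circ|\ge1/50$. Set
$$h=c_1\max\{n^{-1},N^{-1/3}\},\qquad a=c_0h,$$
where $c_0$ and then $c_1\le1$ are chosen sufficiently small. In particular, $a\le1/200$.

Let $\psi(t)$ be a Lipschitz phase with $\psi(0)=0$ and $|\dot\psi|\le2\pi/h$, constant outside steep times. Define
$$\vartheta=a\sin\psi,\qquad X(z,\psi)=z_1\cos\vartheta-z_2\sin\vartheta+a(\cos\psi-1).$$
Then $|\partial_\psi X|\le11a$. At steep times, use the disturbances
$$\omega=\dot\vartheta,\qquad v=1+\frac{\dot\psi\,\partial_\psi X}{\cos(\theta^\circ+\vartheta)}.$$
At other times, use $\omega=0$ and $v=1$. The denominator has magnitude at least $1/100$, so (1) holds for small $c_0$.

Differentiation shows that $\theta=\theta^\circ+\vartheta$, $x=X(z,\psi)$, and
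$$\dot y=\sin(\theta^\circ+\vartheta)+\dot\psi\,\partial_\psi X\,\tan(\theta^\circ+\vartheta), \tag{12}$$
where the last term is absent outside steep times. The mean of a reading depends only on the commands and the current phase. Its derivative in $\psi$ is at most $K:=G(11+\rho)a$ in magnitude.

*Step 2: indistinguishable modes.* Divide the accumulated steep time into cycles of length $2h$. In the first half of each cycle, advance $\psi$ at rate $U/h$, where $U$ is drawn afresh, uniformly on $[0,2\pi)$. The second half is run in one of three modes, $0$, $+$ or $-$, fixed for the whole run.

Let the *record* consist of the strategy's random seed, its commands and readings, and the phase at the start of each cycle so far. In mode $0$, freeze $\psi$ during the second half. Let $\varpi_t$ be its conditional density given the record in this mode, and let $\Pi_t$ be the distribution function. The density is positive and piecewise smooth. Within the second half it changes only at readings, and it can be computed without the seed.

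In modes $\pm$, compute $\varpi_t$ by the same formula. At steep times of the second half, move $\psi$ so that $\Pi_t(\psi)$ advances modulo one at rate $\pm Q_t$, where
$$Q_t=\frac{\inf\varpi_t}{h}.\qquad\text{Thus}\qquad \varpi_t(\psi)\dot\psi=\pm Q_t,\quad|\dot\psi|\le\frac1h. \tag{13}$$
Set $Q_t=0$ at all other times.

At each time, the joint law of the record and the phase is the same in all three modes. To see this, use induction over readings and half-cycles. The first halves follow the same rule. In a second half, the record determines the time until the next reading or the end of the cycle. Over that interval, (13) rotates the conditionally uniform variable $\Pi_t(\psi)$, and so preserves $\varpi_t$. Finally, the law of a reading given the record and the phase does not depend on the mode.

Now take expectations in (12), conditionally on the record. All contributions agree in modes $+$ and $-$ except those from (13). For the final coordinate $y$,
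$$\mathbb E_+y-\mathbb E_-y=2\,\mathbb E_0\int Q_t\int_0^{2\pi}\partial_\psi X\,\tan(\theta^\circ+a\sin\psi)\,d\psi\,dt .$$
The terms of $\partial_\psi X$ containing $z$ contribute a function of $\vartheta$ times $d\vartheta/d\psi$, which integrates to zero. Since $\tan'\ge1$, the remaining inner integral satisfies
$$-a\int_0^{2\pi}\sin\psi\,\tan(\theta^\circ+a\sin\psi)\,d\psi\le-\pi a^2 .$$
The reported position has the same law in both modes. In one of them, the risk is therefore at least
$$\pi a^2\,\mathbb E_0\int Q_t\,dt. \tag{14}$$

*Step 3: many phases remain uncertain.* If the total steep time is less than $1/4$, then $z_1\le1/4+10/50$ and $x\le1/2$. The loss is then at least $1/4$. We may thus assume that, with probability at least $1/2$, the first $n_0=\lfloor1/(8h)\rfloor$ cycles are completed.

Put $m_*=\lfloor\sigma^2/K^2\rfloor$. The number of cycles containing more than $m_*$ readings is at most
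$$\min\{n+1,\ NK^2/\sigma^2\}\le n_0/4$$
when $c_1$ is small.

Consider one cycle in mode $0$. Let $Y_i$ be its readings, and let $\nu_i(u)$ be their means when $U=u$, so $|\nu_i'|\le K$. The log-likelihood $\mathcal L_j$ of its first $j\le m_*$ readings satisfies
$$\mathcal L_j'(u)=\frac1{\sigma^2}\sum_{i\le j}\nu_i'(u)\big(\nu_i(U)-\nu_i(u)\big)+\frac1{\sigma^2}\sum_{i\le j}\nu_i'(u)\big(Y_i-\nu_i(U)\big).$$
The first term has magnitude at most $2\pi$. For fixed $u$, the second is a martingale, stopped at the end of the cycle, with variance at most one. Doob's inequality gives
$$\mathbb E_0\max_{j\le m_*}\int_0^{2\pi}|\mathcal L_j'(u)|\,du\le2\pi(2\pi+2).$$
Except with probability $1/8$, all these log-likelihoods therefore have oscillation at most a universal constant.

Call a completed cycle *good* if it has this property and at most $m_*$ readings. By Bayes' formula, $\inf\varpi_t\ge c$ throughout its second half, so it contributes at least $c$ to $\int Q_t\,dt$. The expected number of good cycles is at least
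$$\tfrac12\cdot\tfrac34n_0-\tfrac18n_0=\tfrac14n_0.$$
Hence (14) is at least $ca^2n_0\ge ch$. ∎

In particular, knowing the field does not improve the worst-case rate.

## IV. Partial-Scan Search Strategy

### A. Winding Numbers and Scan Decisions

With a pose estimate, the robot can drive around a square and decide whether the source is inside. We combine degree bisection [7] with doubling search [14].

We use the standard fact that the gradient has index $+1$ at a local minimizer that is an isolated stationary point [15]. Under Assumption 1(b), the winding number of $\nabla F$ along a counterclockwise square avoiding $p^\star$ is therefore $1$ if the square encloses $p^\star$, and $0$ otherwise.

Set $b=10^{-4}r$ and $\ell=r/10$. To *traverse* a path in the lattice $\ell\mathbb Z^2$, visit its vertices in order and perform a scan test at each. Record the gradient estimate $\hat g_z$ for vertex $z$ in the estimated frame. The *computed winding number* of a square is that of the closed polygon formed by the vectors $\hat g_z$ along its boundary.

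**Search strategy:** For $j=0,1,\dots$, put $A_j=2^j\ell$ and perform the following round.

1. Take the current pose as the origin of a new frame.
2. Traverse a path from the origin to the boundary of $[-A_j,A_j]^2$, around it, and back.
3. If the computed winding number is zero, begin the next round.
4. Otherwise, go to the center of the square and traverse the boundaries of its four quarters. Keep a quarter with nonzero computed winding number, and repeat this step.

Terminate as soon as any scan test does. ▲

Round $j$ is allowed $I_j=\lceil405A_j/b\rceil$ legs and failure probability $\delta_j=\delta/((j+1)(j+2))$. It uses the largest move length $h\in\{b,b/2,b/3,\dots\}$ satisfying
$$\Big(1+\frac{6A_j}{\rho}\Big)\frac{CI_jh}{\delta_j}\le\frac b{200}, \tag{15}$$
where $C$ is the constant of Theorem 1. The robot aborts if it exhausts its legs or cannot carry out a step.

### B. Linear-Travel Convergence

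**Theorem 3 (Linear travel).** Suppose Assumptions 1 and 2 and condition (2) hold. With probability at least $1-\delta$, the search strategy terminates at an $\varepsilon$-stationary point with
$$\boxed{\text{travel}\le600\,\|p_0-p^\star\|.}$$
On this event, it makes at most $C\delta^{-1}(D/r)^2(1+D/\rho)\log^2(2+D/r)$ moves. Its number of readings is polynomial in $1/\delta$, $D/r$ and $\sigma^2B/(\varepsilon^3r^2)$. The strategy does not use $D$.

*Proof.* Apply Theorem 1 conditionally in each round. Since $\sum_j\delta_j=\delta$, we may work on the intersection of the resulting events.

Every visit starts at estimated distance at most $\ell+100b=1.1\ell$ from its target. By Lemma 3, each lattice edge costs travel at most $4.4\ell$, and hence at most $8.8\ell/b$ legs.

Step 2 has lattice length $10A_j$. Subdividing a square of side $a$ has lattice length at most $9a$, so all subdivisions total at most $36A_j$. The allowance $I_j$ is therefore sufficient. Also $W_i\le2\sqrt2A_j+2.2\ell\le6A_j$. By (10) and (15), position errors are at most $b/200$ and heading errors are at most $10^{-6}$.

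At a visited vertex $z$, the true position $p$ is thus within $0.11\ell$ of $z$. Suppose the test there does not terminate. Then $\|\nabla F(p)\|\ge\varepsilon/2$. Since $L\ell\le\varepsilon/80$, every point $p'$ within $\sqrt2\ell$ of $z$ satisfies
$$\|\nabla F(p')-\nabla F(p)\|\le\varepsilon/50 .$$
Together with Lemma 2 and the heading bound, this gives
$$\hat g_z^\top\nabla F(p')>0\qquad\text{whenever }\|p'-z\|\le\sqrt2\ell. \tag{16}$$

Along a lattice edge, $\nabla F$ therefore has positive inner product with every convex combination of the two recorded vectors. Linear interpolation is a homotopy avoiding zero, so every computed winding number is correct. Every retained square thus contains $p^\star$. By (16), a traversed square of side $\ell$ cannot contain $p^\star$, so some test terminates before the subdivision ends. The terminal point is $\varepsilon$-stationary by Lemma 2.

If the initial test terminates, the travel is zero. Otherwise, $D\ge\varepsilon/(2L)>\ell$. Each unsuccessful round moves the origin by at most $0.11\ell$. Round $j$ can therefore be unsuccessful only if
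$$A_j\le D+0.11j\ell\le D+0.055A_j .$$
The last round has $A_j\le2.12D$. The total lattice length is at most $20A_j+36A_j$, so the travel is at most $4.4\cdot56\cdot2.12D<600D$.

By (15), round $j$ makes at most $I_jb/h\le C\delta_j^{-1}(A_j/r)^2(1+A_j/\rho)$ moves. Summing gives the move bound. The reading bound follows from (6) and the sample size of the scan test. ∎

If all $\varepsilon$-stationary points lie within $D/2$ of the source, even a robot with a map and exact motion must travel $D/2$. In that case, the travel in Theorem 3 is optimal up to a universal factor.

### C. Limits When the Signal Fades

A point where the signal has faded is also $\varepsilon$-stationary. To exclude such points, one may require $F(p)\le F(p_0)$ at termination. This changes the answer, because scans in a faded region no longer reveal the motion.

The proof combines two known ideas. Motion without a compass is diffusive [16]. Also, an arc can be folded so that shortcuts across it are long, as in the constructions of Whitney [17] and Besicovitch and Schoenberg [18].

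**Theorem 4 (Nearly quadratic travel).** Let $\kappa>0$, and let the noise be independent $\mathcal N(0,\sigma^2)$. For arbitrarily large $D$, there are constants $\varepsilon,G,L,M_3$, depending on $D$ and $\kappa$, with the following property.

For every $\rho\le1/\kappa$, every finite $N$ and every strategy using at most $N$ readings, there are a field satisfying Assumption 1 with $\|p_0-p^\star\|=D$ and an admissible random disturbance such that
$$\mathbb P\Big(\text{stop with }\|\nabla F(p)\|\le\varepsilon,\ F(p)\le F(p_0),\ \text{travel}\le\frac{c\,\kappa D^2}{\log^2(\kappa D)}\Big)\le\frac12 .$$

*Proof.* Choose units with $\kappa=\pi$, and fix a large integer $q$.

*Step 1: the curve.* The Hilbert ordering of $\{0,\dots,2^q-1\}^2$ joins two adjacent corners. Consecutive points are neighbors, and each dyadic square occupies consecutive indices. Stretch both axes so that the gap between $i-1$ and $i$ is $1+2^{\nu(i)}/q$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. Let $\Gamma$ be the resulting polygon, from $p_0$ to $p^\star$. Then $D=\frac32\,2^q-1$.

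Extend the vertex index linearly along edges to $\iota:\Gamma\to[1,4^q]$. We claim that
$$|\iota(z)-\iota(z')|\le2+4q^2\|z-z'\|^2\qquad(z,z'\in\Gamma). \tag{17}$$
If the smallest dyadic square containing two distinct vertices has side $2^{k+1}$, their indices differ by less than $4^{k+1}$, while their distance is at least $2^k/q$. This proves (17) for vertices, without the additive constant.

For general points, round each coordinate as follows. If a grid value lies between the two coordinate values, round both toward it, to the nearest grid value in that direction. Otherwise, round both down. The distance does not increase, and each point goes to an endpoint of its edge. This proves (17).

*Step 2: the field.* Let $\Omega$ be the open unit neighborhood of $\Gamma$. Compactly supported smooth diffeomorphisms act transitively on a connected open set [19, §4]. Hence there is a diffeomorphism $\Phi$, supported in $\Omega\setminus\{p^\star\}$, with $\|\Phi(p_0)-p^\star\|<1$. Put
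$$V(p)=\|\Phi(p)-p^\star\|^2,\qquad F_\tau=\chi(V)+\tau\sqrt{1+V},$$
where $\chi(u)=-e^{-1/(1-u)}$ for $u<1$ and $\chi(u)=0$ otherwise.

For $0<\tau\le1$, these fields satisfy Assumption 1 with common derivative bounds. Their initial sublevel set is $\{V\le V(p_0)\}\subset\Omega$. On this compact set, $\|\nabla F_\tau\|\ge\chi'(V)\|\nabla V\|$, which vanishes only at $p^\star$. Choose $\varepsilon$, independent of $\tau$, so that all $\varepsilon$-stationary points in this set lie within distance one of $p^\star$.

Fix an integer $T\ge1$ and stop the run after travel $T$. The relative entropy between the runs in $F_\tau$ and $F_0$ is $O(N\tau^2/\sigma^2)$, with a constant depending on $q$ and $T$. Letting $\tau\to0$, it suffices to bound the probability of ending within distance one of $p^\star$ in $F_0$. This field is zero outside $\Omega$.

*Step 3: motion between contacts.* Take $v=1$. On $(j-1,j]$, let $\omega=\omega_j$, where the $\omega_j$ are independent and uniform on $[-\pi,\pi]$. Condition on the strategy's seed and the whole noise sequence. Let $\mathcal F_j=\sigma(\omega_1,\dots,\omega_j)$, and let $X_j$ be the position after travel $j$, held fixed after termination. Call $j$ a *contact* if $\operatorname{dist}(X_j,\Gamma)\le3$.

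For $j\ge2$, consider the run that agrees with the actual one through travel $j-2$ and afterwards receives pure noise. Let $\xi_j$ be its displacement over $(j-1,j]$, and put $\xi_1=0$. The commands of this run are $\mathcal F_{j-2}$-measurable, and $\omega_{j-1}$ affects $\xi_j$ only by rotating it. Hence $\xi_j$ is $\mathcal F_j$-measurable, with
$$\|\xi_j\|\le1,\qquad \mathbb E[\xi_j\mid\mathcal F_{j-2}]=0 .$$
It follows that
$$M_j=\sum_{i\le j}\xi_i+\mathbb E[\xi_{j+1}\mid\mathcal F_j]$$
is a martingale with increments of norm at most $3$.

If neither $j-1$ nor $j$ is a contact, every actual reading over $(j-2,j]$ is pure noise, so $X_j-X_{j-1}=\xi_j$. Between consecutive contacts $i<j$, this equality fails for at most two increments. Therefore
$$\|X_j-X_i\|\le\|M_j-M_i\|+6 .$$
Let $\Sigma$ be the sum of $\|M_j-M_i\|^2$ over consecutive contacts up to time $T$. Successive contacts are stopping times, so orthogonality of martingale increments gives $\mathbb E\Sigma\le9T$.

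Suppose $\|X_T-p^\star\|\le1$. Assign to each contact a point of $\Gamma$ within distance $3$, using $p_0$ at time $0$ and $p^\star$ at time $T$. Summing (17) gives
$$4^q-1\le Cq^2(T+\Sigma).$$
By Markov's inequality, this has probability at most $Cq^2T/4^q$. Choose $T=\lfloor c4^q/q^2\rfloor$ to make the probability at most $1/4$, and then take $\tau$ small. Restoring units proves the theorem. ∎

By (17), any path inside $\Omega$ from $p_0$ to within distance one of $p^\star$ has length at least $c4^q/q^2$. Thus methods that stay in the initial sublevel set, including that of [1], have no universal bound on travel divided by $D$, even with exact motion. For $\tau=1$ and sufficiently small $\varepsilon$ and $\rho$, Theorem 3 reaches the same neighborhood with travel at most $600D$.

## V. Numerical Example

The estimator can be evaluated in closed form for $F(p)=Gx$, a field with no landmarks along its level lines. Suppose a leg starts along the gradient and a constant curvature error turns the robot through $\Theta=0.3$ rad. With $J$ equal moves, exact values and exact slopes, (7) gives
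$$\hat\theta_J=J\sin\frac\Theta J+\Big(1-\cos\frac\Theta J\Big)\sum_{k=1}^J\tan\frac{k\Theta}J .$$

| Method | Heading error (rad) |
|---|---|
| Commands only | $3.0\times10^{-1}$ |
| Partial scans, $J=1$ | $9.3\times10^{-3}$ |
| Partial scans, $J=3$ | $2.6\times10^{-3}$ |
| Partial scans, $J=10$ | $7.1\times10^{-4}$ |

The error is asymptotic to $\Theta\log(\sec\Theta)/(2J)$. This is the order given by Proposition 1, although the leg is longer than that proposition permits. Our constants have not been optimized. For the field and tolerance simulated in [1], the first inequality in (2) allows an offset of about $1$ m, whereas $3$ m is used there.

## VI. Conclusion

This paper examined what a scan-and-move robot loses when its translations drift. With known turns in place, no side slip and a small offset, partial scans recover the pose wherever the gradient exceeds the tolerance. On a fixed trip with Gaussian noise and reading-dependent disturbances, the optimal error is of order $1/n+N^{-1/3}$. In a field with one stationary point, this yields an $\varepsilon$-stationary point after travel proportional to the distance from the source. With a bounded number of readings and a requirement to stop in the initial sublevel set, nearly quadratic travel can be necessary. A matching upper bound for that last problem, errors in the scan bearings, and the minimum total time including rotation remain open.
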